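# Dimension-Free Branch and Bound for Approximately Solving Convex Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thoai, Yamamoto and Yoshise proved that their branch and bound method for programs with linear complementarity constraints converges and reaches an $\varepsilon$-optimal solution in finitely many steps. For a convex objective function and a relaxation that is compact, or linear with finite value, we give new division rules with explicit bounds. Complementarity within a tolerance $\delta$ is reached after $2^{O(v+1)}$ convex programs, where $v$ is the largest number of slacks that exceed $\delta/2$ at one point of the relaxation. The numbers of variables and constraints do not otherwise enter. For every compact, convex, down-closed set bounding the slacks, we prove an oracle lower bound that matches up to constant factors in the exponent and the tolerance.

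## 1. Introduction

This article concerns the number of convex programs needed to solve a program with $p$ linear complementarity constraints globally, up to a tolerance in the complementarity between the multipliers $\lambda$ and the slacks $w$.

Thoai, Yamamoto and Yoshise [12] divide the space of slacks and solve a relaxation on each piece. Their Theorem 4.3 states that, under an exhaustive division, all accumulation points of the iterates are optimal. Their Theorem 4.6 deduces, with the help of a bound on $\lambda$, finite termination at an $\varepsilon$-optimal solution. No rate is given. With rectangular bisection their method can need $p^{\Omega(1/\sqrt\varepsilon)}$ relaxations for fixed $\varepsilon$, even if the sums of the slacks and of the multipliers are bounded (Section 5).

Finite exact methods are known [1, 2, 9, 13]. They enumerate the $2^p$ complementarity patterns implicitly. The recent fixed-parameter algorithm for optimistic bilevel programs in [6] also enumerates all patterns. In the related 0–1 setting, a tolerance lowers the base of the exponential [4], but the exponent remains the number of variables.

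Bounds on the variables allow more. Suppose that $\sum_j\lambda_j\le c$ and $\sum_jw_j\le\theta$. Barman's scheme for sparse bilinear programs [3], adapted to $\lambda^\top w$, uses $p^{O((c\theta/\varepsilon)^2)}$ convex programs. Guessing the set of large slacks uses $p^{O(c\theta/\varepsilon)}$. We know of no earlier bound independent of $p$.

Our purpose is to remove the dependence on $p$ and to identify what replaces it. Let $v(t)$ be the largest number of slacks exceeding $t$ at one point of the relaxation. Under the convexity and solvability assumptions of Section 2 we prove the following, for any $0<\eta<1$.

* A deterministic algorithm reaches tolerance $\delta$ after at most $(36/\eta)^{4(v((1-\eta)\delta)+1)}$ convex programs (Theorem 4.4). It does not need to know $v$. For linear data it solves only linear programs and needs no bound on $\lambda$.
* A simpler variant finds an $\varepsilon$-optimal solution with fewer than $4\cdot2^{c\theta/\varepsilon}$ convex programs (Theorem 4.5).
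* For every compact, convex, down-closed set bounding the slacks, a method that accesses the constraints through convex programs needs, in the worst case, a number of them exponential in the corresponding value of $v((1+\eta)\delta)$. This holds even for randomized methods (Theorem 5.1).

Convexity of the objective function is not assumed in [12], whose subproblems may then be nonconvex. For that case we prove only the randomized bound of Remark 4.7.

Several ideas come from elsewhere. The relaxation on a rectangle is that of [12]. The number $v$ is a one-sided version of the fat-shattering dimension, which controls covering numbers in a dimension-free way [11]. Measuring the progress of branching by the value of a linear program is familiar from [10]. The lower bound uses the standard device of hiding a random point outside a ball (cf. [5]).

Section 2 states the problem and Section 3 the subproblems. Section 4 contains the algorithms and their analysis. Section 5 gives an example and the lower bound.

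## 2. Problem Formulation

Let $Z\subset\mathbb R^n$ be compact and convex, let $\Omega\subset\mathbb R^{n+p}$ be closed and convex, and let $B\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$ and $f:\mathbb R^{n+p}\to\mathbb R$. We write $x=(z,\lambda,w)$ and $f(x)=f(z,\lambda)$, and put
$$\Gamma=\{x: z\in Z,\ (z,\lambda)\in\Omega,\ Bz+w+b=0,\ \lambda\ge0,\ w\ge0\}.$$
The problem is
$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\Gamma,\quad \lambda^\top w=0 .$$
Its optimal value is denoted by $f^*$, with $f^*=+\infty$ if it is infeasible. The vector of ones is denoted by $\mathbf 1$. Since $Z$ is compact, we can fix $\theta>0$ with $\mathbf 1^\top w\le\theta$ on $\Gamma$.

Except in Remark 4.7, we assume that one of the following holds:

(a) $f$ is convex and $\Gamma$ is compact;

(b) $Z$ and $\Omega$ are polyhedral, and $f$ is linear and bounded below on $\Gamma$.

Then every subproblem below is a convex program that is either infeasible or has an optimal solution. In case (b) it can be written as a linear program.

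**Definition 2.1.** *Let $\delta,\varepsilon>0$. A point $x\in\Gamma$ is $\delta$-complementary if $w_j\le\delta$ whenever $\lambda_j>0$. It is a $\delta$-solution if, in addition, $f(x)\le f^*$. As in [12], a point $x\in\Gamma$ is an $\varepsilon$-optimal solution if $\lambda^\top w\le\varepsilon$ and $f(x)\le f^*$.*

If $\mathbf 1^\top\lambda\le c$ on $\Gamma$, then a $\delta$-solution with $\delta=\varepsilon/c$ is $\varepsilon$-optimal.

**Definition 2.2.** *For $W\subset\mathbb R^p_+$ and $t>0$ let*
$$v_W(t)=\max_{w\in W}|\{j:w_j>t\}|,$$
*with $v_\emptyset(t)=0$. We write $v(t)$ when $W=\{w:x\in\Gamma\}$.*

Clearly $v(t)\le\min\{p,\theta/t\}$. It can be much smaller than both numbers, since it ignores small slacks and counts a very large slack only once.

## 3. Relaxation Problems

Fix $\delta>0$. Let $S=\{w:\underline s\le w\le\overline s\}$ be a rectangle in $\mathbb R^p_+$, where $\overline s_j=+\infty$ is allowed. For $\gamma\in\mathbb R\cup\{+\infty\}$ put
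$$\Gamma(S)=\{x\in\Gamma:w\in S,\ \lambda^\top\underline s=0\},\qquad \Gamma(S,\gamma)=\{x\in\Gamma(S):f(x)\le\gamma\}.$$
The set $\Gamma(S)$ is the feasible set of the relaxation $(P_2(S))$ of [12]. It contains every feasible point of $(P)$ with $w\in S$.

The indices in
$$F(S)=\{j:\underline s_j=0,\ \overline s_j>\delta\}$$
are called *free*. The first subproblem produces candidate solutions:
$$(R(S))\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\Gamma(S),\quad w_j\le\delta\ \ (j\in F(S)).$$
Let $\varphi(S)$ be its optimal value, which is $+\infty$ if it is infeasible.

**Lemma 3.1.** (i) *Every feasible point of $(R(S))$ is $\delta$-complementary.*

(ii) *Let $\gamma\le\varphi(S)$. Suppose that $\Gamma(S,\gamma)$ is empty, or contains a point $\hat x$ with $\hat w_j<\delta$ for all $j\in F(S)$. Then no $x\in\Gamma(S)$ has $f(x)<\gamma$.*

*Proof.* (i) If $\lambda_j>0$, then $\underline s_j=0$. Thus either $j$ is free or $\overline s_j\le\delta$. In both cases $w_j\le\delta$.

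(ii) Suppose that such an $x$ exists. Then $\Gamma(S,\gamma)\ne\emptyset$, so $\hat x$ exists. For small $\sigma>0$ the point $(1-\sigma)\hat x+\sigma x$ is feasible for $(R(S))$. By convexity its value is less than $\gamma\le\varphi(S)$, a contradiction. □

The second subproblem determines where to divide:
$$(Q(S,\gamma))\qquad \min\ t\quad\text{s.t.}\quad x\in\Gamma(S,\gamma),\quad t\ge0,\quad w_j\le t\ \ (j\in F(S)).$$

**Lemma 3.2.** *Let $(\hat x,\hat t)$ solve $(Q(S,\gamma))$ with $\hat t\ge\delta$. Then there is a vector $y\ge0$, supported in $F(S)$, such that $\mathbf 1^\top y=1$ and*
$$y^\top w\ge\hat t\quad\text{for all }x\in\Gamma(S,\gamma).\tag{3.1}$$
*Any such $y$ has at most $v(\alpha)$ positive components, for every $\alpha\in(0,\delta)$.*

*Proof.* Since $\hat t>0$, the set $F(S)$ is nonempty. The convex set $\{(w_j)_{j\in F(S)}:x\in\Gamma(S,\gamma)\}$ does not meet $\{u:u_j<\hat t\text{ for all }j\}$. A separating functional is nonnegative, and normalizing it gives $y$.

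We have $y^\top\hat w\ge\hat t$ and $\hat w_j\le\hat t$ on $F(S)$. Hence $\hat w_j=\hat t>\alpha$ whenever $y_j>0$. □

The vector $y$ is a Lagrange multiplier of $(Q(S,\gamma))$, and we regard it as part of the solution of that problem.

## 4. The Algorithm

Fix $\eta\in(0,1)$ and put $\alpha=(1-\eta)\delta$ and $\beta=\eta\delta/2$.

The algorithm branches by raising lower bounds on slacks. There are few ways to raise them by small amounts, so a large search tree must contain a rectangle with many or very large lower bounds. When such a rectangle is met, the indices concerned are stored in a set $T$, and the search restarts by branching on $T$ first. Convexity of $\Gamma$ keeps $T$ small.

### 4.1. Algorithm (A)

⟨⟨Initialization⟩⟩ Set $\gamma=+\infty$, $m=1$ and $T=\emptyset$.

⟨⟨Pass⟩⟩ Let $\mathcal R$ consist of the $2^{|T|}$ *roots*. These are the rectangles obtained from $\mathbb R^p_+$ by imposing, for each $j\in T$, either $w_j\le\delta$ or $w_j\ge\delta$. Repeat Steps (i) to (v).

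(i) If $\mathcal R=\emptyset$, stop. Return $\overline x$ if $\gamma<+\infty$, and otherwise report that $(P)$ is infeasible.

(ii) Remove any $S$ from $\mathcal R$ and solve $(R(S))$. If $\varphi(S)<\gamma$, set $\gamma=\varphi(S)$ and let $\overline x$ be the solution found.

(iii) Solve $(Q(S,\gamma))$. If it is infeasible or its value is less than $\delta$, go to (i).

(iv) Let $h_1\ge\dots\ge h_l$ be the positive numbers among $\underline s_j$ $(j\notin T)$. Look for $k$ with $1\le k\le\min\{l,m\}$ such that
$$k=m\quad\text{or}\quad kh_k\ge2m\delta.\tag{4.1}$$
If there is none, go to (v). Otherwise add to $T$ the $k$ indices belonging to $h_1,\dots,h_k$. If now $|T|\ge m$, increase $m$ by one and reset $T=\emptyset$. Then abandon the current pass and begin a new one.

(v) Add to $\mathcal R$ the children of $S$ defined in Section 4.2.

### 4.2. Rectangular Covering

Let $y$ be given by Lemma 3.2. List its support as $j_1,\dots,j_q$, with $y_{j_1}\ge\dots\ge y_{j_q}>0$. For each nonempty $I\subset\{1,\dots,q\}$ put
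$$\ell(I)=\alpha+\beta\sqrt{\frac{\max I}{|I|}},\qquad S_I=\{w\in S: w_{j_i}\ge\ell(I)\ \ (i\in I)\}.$$
The rectangles $S_I$ are the *children* of $S$. They may overlap.

**Lemma 4.1.** *If $x\in\Gamma(S,\gamma)$, then $w\in S_I$ for some $I$.*

*Proof.* Put $y_{j_{q+1}}=0$. Summation by parts and (3.1) give
$$\sum_{r=1}^q(y_{j_r}-y_{j_{r+1}})\Big(\sum_{i=1}^rw_{j_i}-r\delta\Big)=y^\top w-\delta\ge0 .$$
The coefficients are nonnegative and not all zero. Hence $\sum_{i\le r}w_{j_i}\ge r\delta$ for some $r$. On the other hand,
$$\sum_{k=1}^r\big(\alpha+\beta\sqrt{r/k}\big)\le r(\alpha+2\beta)=r\delta .$$
So for some $k\le r$, the $k$th largest of $w_{j_1},\dots,w_{j_r}$ is at least $\alpha+\beta\sqrt{r/k}$. Let $I$ be the set of positions of the $k$ largest. Since $\max I\le r$, we have $w\in S_I$. □

We count rectangles by an inequality of Kraft type. In a given pass, every positive $\underline s_j$ with $j\notin T$ equals some $\ell(I)$ and therefore exceeds $\alpha$. Define the *weight* of $S$ by
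$$\omega(S)=\prod_{j\notin T,\ \underline s_j>0}\frac1{14}\Big(\frac{\beta}{\underline s_j-\alpha}\Big)^4 .$$
Each root has weight $1$.

**Lemma 4.2.** *The weights of the children of $S$ sum to at most $\omega(S)/2$.*

*Proof.* The indices $j_i$ are free, so they lie outside $T$ and have lower bound zero in $S$. If $|I|=k$ and $\max I=r$, it follows that $\omega(S_I)/\omega(S)=14^{-k}(k/r)^{2k}$. The number of such sets $I$ is
$$\binom{r-1}{k-1}=\frac kr\binom rk\le\frac kr\Big(\frac{er}k\Big)^k .$$
Moreover,
$$\sum_{r\ge k}(k/r)^{k+1}\le1+k^{k+1}\int_k^\infty s^{-k-1}\,ds=2.$$
Therefore
$$\sum_I\frac{\omega(S_I)}{\omega(S)}\le\sum_{k\ge1}\Big(\frac e{14}\Big)^k\sum_{r\ge k}\Big(\frac kr\Big)^{k+1}\le\frac{2e}{14-e}<\frac12 .\qquad\square$$

### 4.3. Complexity of (A)

**Lemma 4.3.** *Throughout the algorithm, $m\le v(\alpha)+1$.*

*Proof.* It suffices to show that $v(\alpha)\ge m$ whenever $m$ is about to be increased. At that moment $T$ is a disjoint union of groups $T_1,\dots,T_g$, all added in Step (iv) with the current value of $m$. Let $k_i=|T_i|$. Each group comes from a rectangle $S$ for which Step (iii) found a point $x^i\in\Gamma(S)$.

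If some $k_i=m$, then $w^i$ has $m$ components greater than $\alpha$, and we are done.

Otherwise (4.1) gives $w^i_j\ge2m\delta/k_i$ for all $i$ and all $j\in T_i$. Before the last addition $T$ had fewer than $m$ elements, so $m\le|T|<2m$. The point
$$x=\sum_{i=1}^g\frac{k_i}{|T|}\,x^i$$
belongs to $\Gamma$ by convexity. As all $w^i$ are nonnegative, $w_j\ge2m\delta/|T|>\delta>\alpha$ for every $j\in T$. Thus $v(\alpha)\ge|T|\ge m$. □

**Theorem 4.4.** *Assume (a) or (b). Let $\delta>0$, $0<\eta<1$ and $v=v((1-\eta)\delta)$. After solving at most*
$$(36/\eta)^{4(v+1)}$$
*convex programs, Algorithm (A) returns a $\delta$-solution or correctly reports that $(P)$ is infeasible.*

*Proof.* We first prove correctness. Whenever Step (i) is entered, every feasible point of $(P)$ with $f(x)<\gamma$ has its slack vector in a member of $\mathcal R$. This holds at the start of a pass because the roots cover $\mathbb R^p_+$. It is preserved by Lemmas 3.1(ii) and 4.1, since $\gamma$ never increases.

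At termination we therefore have $\gamma\le f^*$. If $\gamma=+\infty$, then $(P)$ is infeasible. Otherwise $f(\overline x)=\gamma$, and $\overline x$ is a $\delta$-solution by Lemma 3.1(i).

Next we count the rectangles in one pass. If $S$ reaches Step (v), then (4.1) fails for every admissible $k$. Hence $l<m$, and $h_k<2m\delta/k$ for $k\le l$. It follows that
$$\frac\beta{h_k-\alpha}>\frac{\eta k}{4m}\qquad(k\le l).$$
Put $A=14(4e/\eta)^4$. Inserting factors smaller than one for $l<k\le m$, and using $m!\ge(m/e)^m$ and Lemma 4.3, we obtain
$$\omega(S)\ge\prod_{k=1}^m\frac1{14}\Big(\frac{\eta k}{4m}\Big)^4\ge A^{-m}\ge A^{-(v+1)} .$$

By Lemma 4.2, a root and all its descendants have total weight at most $2$. So at most $2A^{v+1}$ of them reach Step (v). By Lemma 3.2 each of these has at most $2^v-1$ children. Thus the tree of one root has at most $2^{v+1}A^{v+1}$ rectangles. Since $|T|<m\le v+1$ during a pass, there are at most $2^v$ roots.

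For each value of $m$ there are at most $m$ passes, because $|T|$ increases from one pass to the next. The total number of passes is thus at most $(v+1)(v+2)/2\le2^{v+1}$. Each rectangle costs two convex programs. Altogether we solve at most
$$2\cdot2^{v+1}\cdot2^v\cdot2^{v+1}A^{v+1}=(8A)^{v+1}$$
programs. Finally, $8A=112(4e/\eta)^4<(36/\eta)^4$. □

### 4.4. Binary Division

The constant in Theorem 4.4 is large. A bound in terms of $\theta/\delta$ can be obtained with base $2$ and ordinary rectangular division.

Choose $\tau$ with $\theta/(\lfloor\theta/\delta\rfloor+1)<\tau<\delta$, so that $\lfloor\theta/\tau\rfloor=\lfloor\theta/\delta\rfloor$. Define the convex function
$$G_S(w)=\sum_{j\notin F(S)}(w_j-\tau)+\sum_{j\in F(S)}\max\{w_j-\tau,0\}.$$

Algorithm (B) starts with $\gamma=+\infty$ and $\mathcal R=\{\mathbb R^p_+\}$. It repeats Steps (i) and (ii) of (A), followed by:

(iii)′ Compute a minimizer $\hat x$ of $G_S$ over $\Gamma(S,\gamma)$. If this set is empty, or if $\hat w_j\le\tau$ for all $j\in F(S)$, go to (i). Otherwise choose $j\in F(S)$ with $\hat w_j>\tau$, and add $S\cap\{w_j\le\delta\}$ and $S\cap\{w_j\ge\delta\}$ to $\mathcal R$.

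**Theorem 4.5.** *Assume (a) or (b), and let $d=\min\{p,\lfloor\theta/\delta\rfloor\}$. After solving fewer than $2^{d+2}$ convex programs, Algorithm (B) returns a $\delta$-solution or correctly reports that $(P)$ is infeasible. In particular, if $(P)$ is feasible and $\mathbf 1^\top\lambda\le c$ on $\Gamma$, an $\varepsilon$-optimal solution is found with fewer than $4\cdot2^{c\theta/\varepsilon}$ convex programs.*

*Proof.* Since $\tau<\delta$, correctness follows from Lemma 3.1 as before.

We claim that $G_S\ge0$ on $\Gamma(S,\gamma)$ whenever $S$ is examined. This is clear for the root, where all indices are free.

Suppose that it holds for $S$, and let $S'$ arise by dividing $S$ at $j$. Then $F(S')=F(S)\setminus\{j\}$. Since $\hat w_j>\tau$, the functions $G_{S'}$ and $G_S$ agree near $\hat w$. So $\hat x$ is a local minimizer of the convex function $G_{S'}$ over the convex set $\Gamma(S,\gamma)$, and hence a global one. Thus $G_{S'}\ge G_S(\hat w)\ge0$ on $\Gamma(S,\gamma)$. This set contains $\Gamma(S',\gamma')$ for every $\gamma'\le\gamma$, which proves the claim.

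Now suppose that a rectangle $S$ of depth $k$ is divided. It has exactly $k$ nonfree indices. Let $J$ consist of these and of the free indices with $\hat w_j>\tau$. Then $|J|\ge k+1$ and
$$0\le G_S(\hat w)=\sum_{j\in J}\hat w_j-\tau|J|\le\theta-\tau(k+1).$$
Hence $k+1\le d$. The tree has fewer than $2^{d+1}$ rectangles, and each costs two programs. For the last assertion take $\delta=\varepsilon/c$. □

In case (b) with rational data, each finite $\gamma$ is the value of a linear program $(R(S))$ built only from the input and $\delta$. With $\tau$ the midpoint of its interval, (B) therefore runs in time $2^{\theta/\delta}$ times a polynomial in the input length.

### 4.5. Convergence

The following is a quantitative counterpart of Theorem 4.3 of [12].

**Corollary 4.6.** *Assume (a) or (b), and let $(P)$ have an optimal solution. For $k=1,2,\dots$ let $x^k$ be the output of (B) with $\delta=\theta/k$.*

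(i) *The point $x^k$ costs fewer than $2^{k+2}$ convex programs. It satisfies $f(x^k)\le f^*$ and $\min\{\lambda^k_j,w^k_j\}\le\theta/k$ for all $j$.*

(ii) *Every accumulation point of $\{x^k\}$ is optimal for $(P)$.*

(iii) *Let $I_k=\{j:\lambda^k_j>0\}$. For all large $k$, minimizing $f$ over $\Gamma$ subject to $w_j=0$ $(j\in I_k)$ and $\lambda_j=0$ $(j\notin I_k)$ gives an exact optimal solution of $(P)$.*

*Proof.* Part (i) is Theorem 4.5. Part (ii) follows from (i), since $\Gamma$ is closed and $f$ is continuous.

For (iii), let $I$ occur infinitely often among the $I_k$. The system
$$x\in\Gamma,\quad f(x)\le f^*,\quad w_j\le t\ \ (j\in I),\quad\lambda_j=0\ \ (j\notin I)$$
is solvable for every $t>0$. The set of $t$ for which it is solvable is closed. In case (a) this follows from compactness, and in case (b) the set is a projection of a polyhedron. So the system is solvable for $t=0$, and the program in (iii) has value $f^*$. For large $k$, every $I_k$ is such a set $I$. □

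**Remark 4.7.** Let $f$ be merely continuous, let $(P)$ be feasible, and let $\mathbf 1^\top\lambda\le c$ on $\Gamma$. Random separation [7] still gives a bound independent of $p$. Choose $J\subset\{1,\dots,p\}$ uniformly at random and minimize $f$ over $\Gamma$ subject to
$$w_j\le\varepsilon/(2c)\ \ (j\in J),\qquad\lambda_j\le\varepsilon/(2\theta)\ \ (j\notin J).$$
Every feasible point of this subproblem has $\lambda^\top w\le\varepsilon$.

For an optimal solution $x^*$ of $(P)$, the sets $\{j:\lambda^*_j>\varepsilon/(2\theta)\}$ and $\{j:w^*_j>\varepsilon/(2c)\}$ are disjoint, and each has at most $2c\theta/\varepsilon$ elements. Hence $x^*$ is feasible for the subproblem with probability at least $2^{-4c\theta/\varepsilon}$. The best result of $\lceil2^{4c\theta/\varepsilon}\rceil$ independent trials is therefore $\varepsilon$-optimal with probability at least $1-1/e$.

## 5. Illustrative Example and Lower Bound

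### 5.1. An Example

Let $n=p\ge2$, $w=z$ and $f=-z_1$, and let
$$Z=\Big\{z\ge0:z_1\le1,\ \sum_{j\ge2}z_j\le1\Big\},\qquad\Omega=\{(z,\lambda):\lambda=(z_1,0,\dots,0)\}.$$
Here $c=1$ and $\theta=2$. Take $\varepsilon=4^{-k}$ with $k\ge2$.

Apply the method of [12] with $(P_2(S))$ and rectangular bisection, starting from $[0,1]^p$. A relaxation is feasible exactly when the rectangle meets $Z$ and has first edge of the form $[0,h]$. Its value is then $-h$, and its solutions have $\lambda^\top w=h^2$. The method selects the least bound, so at termination all these rectangles have $h\le2^{-k}$. Since a longest edge is always bisected, all their edges have length at most $2^{1-k}$.

Consider the points of $Z$ with $z_1=0$ and exactly $2^{k-2}$ components equal to $2^{2-k}$. No two of them lie in the same final rectangle. So at least $\binom{p-1}{2^{k-2}}$ relaxations are solved. For $p=101$ and $k=5$ this exceeds $10^{11}$.

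Algorithm (B) with $\delta=\varepsilon$ finds $\gamma=-\delta$ at the root. A minimizer of $G_S$ has $\hat w_1=\delta$ and $\hat w_j\le\tau$ for $j\ge2$, so the root is divided at $j=1$. Both children are discarded in Step (iii)′. Thus six linear programs suffice for every $p$ and $k$.

### 5.2. Lower Bound

Let $c>0$, and let $W\subset\mathbb R^p_+$ be nonempty, compact, convex and *down-closed*, meaning that $0\le w'\le w\in W$ implies $w'\in W$. Let $\mathcal C(W,c)$ be the class of feasible problems $(P)$ with convex $f$ for which $w\in W$ and $\mathbf 1^\top\lambda\le c$ hold on $\Gamma$. These problems satisfy (a).

We consider methods that know $f,Z,B,b$ and learn about $\Omega$ by *queries*. A query is a family of statements of the form

> $\Omega$ contains the finite set $X$ and does not meet the convex set $D$.

For each compact convex $\Omega$, at least one statement of the family must be true. The answer is any true statement of the family, and the method must work whichever one it receives.

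Minimizing a continuous convex function $g$ over $\Omega\cap C$, with $C$ closed and convex, is one query. The answer "$\hat x$ is optimal" has $X=\{\hat x\}$ and $D=\{x\in C:g(x)<g(\hat x)\}$. The answer "infeasible" has $D=C$. The multiplier inequality (3.1) also says that $\Omega$ misses a convex set. Thus each subproblem of (A) and (B) is one query, as is a call to a separation oracle.

**Theorem 5.1.** *Let $\varepsilon>0$ and $0<\eta<1$. Suppose that a method, possibly randomized, makes at most $N$ queries and finds an $\varepsilon$-optimal solution with probability at least $1/2$ on each problem in $\mathcal C(W,c)$. Then*
$$2N+3\ge\exp\Big(\frac{\eta^4}{648}\,v_W\big((1+\eta)\varepsilon/c\big)\Big).$$

*Proof.* Let $m=v_W((1+\eta)\varepsilon/c)$. We may assume $m\ge1$. After renumbering, $W$ contains $[0,\xi]^m\times\{0\}$ for some $\xi>(1+\eta)\varepsilon/c$. Put
$$\rho=\eta/6,\qquad R=\rho^2\sqrt m,\qquad M=\rho(1+\rho)m,\qquad\pi=e^{-2R^2}=e^{-\eta^4m/648}.$$

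Take $f=0$ and $Z=[0,1]^m$, and choose $B,b$ so that $w=(\xi(\mathbf 1-z),0)$. Let $\lambda(z)=(cz/M,0)$. For $u\in\{0,1\}^m$ define
$$K_\circ=\{z\in Z:\|z-\rho\mathbf 1\|_2\le R\},\qquad K_u=\operatorname{co}(K_\circ\cup\{u\}).$$
Let $\Omega_\circ$ and $\Omega_u$ be the graphs of $\lambda(\cdot)$ over $K_\circ$ and $K_u$.

On $K_\circ$ we have $\rho(1-\rho)m\le\mathbf 1^\top z\le M$ and $\|z\|_2\le\rho(1+\rho)\sqrt m$. Therefore every point of $\Omega_\circ$ satisfies
$$\lambda^\top w=\frac{c\xi}M\big(\mathbf 1^\top z-\|z\|_2^2\big)\ge c\xi\,\frac{1-\rho-\rho(1+\rho)^2}{1+\rho}\ge c\xi(1-3\rho)>\varepsilon.\tag{5.1}$$
The last step uses $(1+\eta)(1-\eta/2)\ge1$. In contrast, $z=u$ gives $\lambda^\top w=0$. So the problem with $\Omega=\Omega_u$ belongs to $\mathcal C(W,c)$ whenever $\mathbf 1^\top u\le M$.

Let the $u_j$ be independent, each equal to $1$ with probability $\rho$. Hoeffding's inequality [8] gives, for every unit vector $a$,
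$$\Pr\big[a^\top(u-\rho\mathbf 1)\ge R\big]\le e^{-2R^2}=\pi.\tag{5.2}$$
Taking $a=\mathbf 1/\sqrt m$ shows that $\Pr[\mathbf 1^\top u>M]\le\pi$. Hence the method succeeds on $\Omega_u$ within $N$ queries with probability at least $(1-\pi)/2$.

We claim that a fixed convex set $D$ disjoint from $\Omega_\circ$ meets $\Omega_u$ with probability at most $\pi$. The convex set $D'=\{z\in Z:(z,\lambda(z))\in D\}$ misses the ball of radius $R$ about $\rho\mathbf 1$. So there is a unit vector $a$ with $a^\top(z-\rho\mathbf 1)\ge R$ on $D'$. If $a^\top(u-\rho\mathbf 1)<R$, then $a^\top(z-\rho\mathbf 1)<R$ on $K_u\setminus K_\circ$, and so $D'$ misses $K_u$. The claim follows from (5.2).

For each query fix an answer that is true for $\Omega_\circ$. On $\Omega_u$, give that same answer whenever it is true. Fix the random choices of the method, which are independent of $u$, and run it on $\Omega_\circ$ for at most $N$ queries. The answers name at most $N$ convex sets disjoint from $\Omega_\circ$. If the run outputs a point with $(z,\lambda)\notin\Omega_\circ$, add the singleton $\{(z,\lambda)\}$ to this list.

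Suppose that $\Omega_u$ misses all the listed sets. Since $\Omega_u\supset\Omega_\circ$, all answers remain true, and the run on $\Omega_u$ is the same. Its output, if there is one, lies either outside $\Omega_u$ or in $\Omega_\circ$. By (5.1) it is not $\varepsilon$-optimal.

The probability of success is therefore at most $(N+1)\pi$. Thus $(1-\pi)/2\le(N+1)\pi$, which is the assertion. □

Let $N(W,c,\varepsilon)$ be the least $N$ for which a method as in Theorem 5.1 exists.

**Corollary 5.2.** *For every nonempty, compact, convex, down-closed $W\subset\mathbb R^p_+$, every $0<\eta<1$, and $\delta=\varepsilon/c$,*
$$\tfrac12\exp\Big(\frac{\eta^4}{648}\,v_W((1+\eta)\delta)\Big)-\tfrac32\ \le\ N(W,c,\varepsilon)\ \le\ (36/\eta)^{4(v_W((1-\eta)\delta)+1)} .$$
*In particular, fix $r\ge1$ and let $W=\{w\ge0:\|w\|_r\le\theta\}$. Then*
$$\log N(W,c,\varepsilon)=\Theta\big(\min\{p,(c\theta/\varepsilon)^r\}\big)$$
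*as this minimum tends to infinity.*

*Proof.* Combine Theorems 4.4 and 5.1, noting that $v\le v_W$ on $\mathcal C(W,c)$. For the ball, $v_W(t)=\min\{p,\lceil(\theta/t)^r\rceil-1\}$, and we take $\eta=1/2$. □

The case $r=1$ is the initial simplex of [12] with zero lower bounds. It shows that the exponent in Theorem 4.5 is optimal up to a constant factor. We have not determined the best constant.
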